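# Order-Optimal Invertibility Criteria for Slowly Varying Lag Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability theorem of Du and Xiang for nonstationary time series assumes that the time-varying filter from cause to effect is invertible. Their checkable conditions for this confine the normalized coefficients to a fixed region and make no use of slow variation. We determine, up to an absolute constant, how much larger such a region can be when the filter varies slowly. For scalar filters of order $p$ whose coefficients need $L$ time steps to cross the region, the best possible value of $(\text{volume})^{1/p}$ is of order $\sqrt{\min(L,p)}/p$, against $1/p$ for their conditions. A simple bound on the frequency response attains this order. The main result is the converse: every compact region that is larger by a sufficiently large constant factor contains a periodic, slowly varying coefficient path whose inverse grows exponentially. For noiseless models with i.i.d. Gaussian input and filters close to the identity, we deduce the order of the speed at which time variation can make the causal direction identifiable.

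## I. Introduction

Restricted structural causal models separate cause from effect through an asymmetry of the data-generating mechanism, such as non-Gaussian noise [2] or a nonlinear link [3]. The approach carries over to time series [4], where nonstationarity is a further source of asymmetry [5]. Du and Xiang [1] study the Gaussian model
$$Y_t=\Phi_t(\mathsf B)X_t+N_t,\qquad \Phi_t(\mathsf B)=\sum_{j=0}^p\phi_{t,j}\mathsf B^j, \tag{1}$$
with stationary noise independent of the cause. Their identifiability theorem assumes that $\Phi_t(\mathsf B)$ is invertible, and its conclusions are written in terms of the inverse.

Invertibility can be characterized by Green's functions [6], [7], but that test involves the whole coefficient path. For this reason [1, Lemma 1] offers two conditions that are checked one time index at a time:
$$\text{(a)}\ \ |\phi_{t,0}|>\sum_{j=1}^p|\phi_{t+j,j}|>0,\qquad \text{(b)}\ \ \phi_{t,0}>\phi_{t+1,1}>\dots>\phi_{t+p,p}\ge0. \tag{2}$$
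They build on Bauer, Mansour and Durán [8] and on Key and Volkmer [9]. Both allow arbitrarily fast changes, although the estimation procedure of [1] is meant for slowly varying filters. We ask how far (2) can be relaxed once the speed of variation is limited.

That slow variation helps is classical. The frozen-time theorems of Desoer [10], Dahleh and Dahleh [11], and Zames and Wang [12] give sufficient conditions for stability and invertibility. Closest to our question, Premaratne and Mansour [13] develop an algorithm that finds stable coefficient regions under a restricted rate of change. In the time-invariant case, Fam [14] computed the volume of the full stability region. To our knowledge, no earlier result bounds the size of all admissible regions in terms of both the order and the speed.

We make three contributions. First, we prove a lower bound on the worst-case growth of the inverse that depends only on the volume of the coefficient region, the order $p$ and the time scale $L$. It holds for piecewise constant paths in any compact region, and for paths with small increments in any compact convex region. Second, we match this bound with an easily checked condition. Measured by $(\text{volume})^{1/p}$, the conditions (2) can therefore be improved by a factor of order $\sqrt{\min(L,p)}$, and by no more. The sufficient condition is a small-gain argument in the tradition of [11], [12]; the main work lies in the lower bound. Third, for filters close to the identity, we find the order of the critical speed for causal identifiability in the noiseless version of (1) with i.i.d. Gaussian input.

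Section II states the main results, and Section III gives the consequence for causal identification. The longer proofs are in the appendices.

### A. Notation

The lag operator is $\mathsf BX_t=X_{t-1}$. Throughout, $p$ and $L$ are positive integers and $\ell\triangleq\min(L,p)$. The *size* of a measurable set $K\subset\mathbb R^n$ is $v(K)\triangleq\operatorname{vol}(K)^{1/n}$.

A convex body is a compact convex set with nonempty interior, and it is symmetric if $K=-K$. We write $h_K(y)=\max_{x\in K}\langle x,y\rangle$ and $K^\circ=\{y:h_K(y)\le1\}$. For a bounded random compact convex set $Z$, the mean $\mathsf EZ$ is the convex set with support function $\mathsf Eh_Z$. Differential entropy is denoted by $\mathcal H$.

A vector $b=(b_j)$ is identified with the polynomial $b(z)=\sum_jb_jz^j$. We put
$$\|b\|_{\mathbb T}=\max_{|z|=1}|b(z)|,\qquad M(b)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|b(e^{\mathrm iw})|\,dw\Big).$$
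The Mahler measure $M$ is multiplicative and is at most the Euclidean norm. By Jensen's formula, it is at least the modulus of the first, and of the last, nonzero coefficient. For vectors indexed by $1,\dots,p$, let
$$\mathcal B_\delta=\{b:\|b\|_{\mathbb T}\le\delta\},\qquad \mathcal R_p=\{b:1+b(z)\ne0\text{ for }|z|\le1\}.$$

## II. Invertibility under slow variation

### A. Time-varying operators and coefficient regions

Let $\Phi_t(\mathsf B)$ have real coefficients, with $\phi_{t,0}\neq0$ for all $t$. As in [1], it is *invertible* if $\Theta_t(\mathsf B)\Phi_t(\mathsf B)=1$ for some $\Theta_t(\mathsf B)=\sum_{i\ge0}\theta_{t,i}\mathsf B^i$ with $\sum_i|\theta_{t,i}|<\infty$ for every $t$. The $\theta_{t,i}$ are uniquely determined by
$$\sum_{j=0}^{\min(p,i)}\theta_{t,i-j}\,\phi_{t-i+j,j}=\mathbf 1\{i=0\}. \tag{3}$$
Both conditions in (2) restrict the *path*
$$a_t\triangleq(\phi_{t+1,1},\dots,\phi_{t+p,p})/\phi_{t,0}\in\mathbb R^p .$$
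Every sequence in $\mathbb R^p$ is the path of some operator.

Put $\alpha_t=a_{-t}$ and consider the recursion
$$x_t+\sum_{j=1}^p\alpha_{t,j}x_{t-j}=0. \tag{4}$$
Its impulse response $x^{(s)}$ vanishes before time $s$, equals $1$ at time $s$, and satisfies (4) afterwards. Equation (3) says that $\theta_{t,i}=x^{(-t)}_{i-t}/\phi_{t,0}$. Hence the *growth rate*
$$g\triangleq\sup_t\,\limsup_{i\to\infty}|\theta_{t,i}|^{1/i}$$
depends only on the path. The operator is invertible if $g<1$ and is not invertible if $g>1$. We use two further facts.

- **(F1)** Every solution of (4) on $t\ge0$ satisfies $\limsup|x_t|^{1/t}\le g$. Indeed, its initial values $x_{-p},\dots,x_{-1}$ are matched by a linear combination of $x^{(-p)},\dots,x^{(-1)}$.
- **(F2)** For $\lambda>0$, let $R_\lambda b=(\lambda^jb_j)_{j\le p}$. Applying $R_\lambda$ to a path multiplies $x^{(s)}_t$ by $\lambda^{t-s}$, and so multiplies $g$ by $\lambda$.

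We measure speed relative to the region in which the path moves. For a compact $K\subset\mathbb R^p$, let $\|b\|_K=\inf\{s\ge0:b\in s\operatorname{conv}(K-K)\}$.

**Definition 1.** A path in $K$ is *$L$-slow* if $\sum_{s=t}^{t+L-1}\|a_{s+1}-a_s\|_K\le1$ for all $t$. A compact set $K$ is an *$L$-criterion* if every operator whose path is $L$-slow in $K$ is invertible.

Every path in $K$ is $1$-slow. The following two types of paths are $L$-slow.

- **Type I.** The path is constant on each interval of a partition of $\mathbb Z$ into intervals of length $L$.
- **Type II.** The path satisfies $a_{t+1}-a_t\in(K-K)/L$ for all $t$.

**Remark 1.** Compactness supplies a uniform margin, which is also needed in (2). For $p=1$, the choice $\phi_{t,0}=1$, $\phi_{t,1}=1-2^{-|t|-1}$ satisfies both (a) and (b). Yet $|\theta_{t,i}|=\prod_{k<i}\phi_{t-k,1}$ stays bounded away from zero.

**Remark 2.** The slow variation condition in [1] asks a Fourier transform in $t$ to peak at the origin, and has no time scale parameter. Definition 1 is a different, quantitative notion, and all our results refer to it.

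### B. The largest possible criterion

Let $C\triangleq12000$. We have not tried to optimize the constants.

**Theorem 1.** For all $p,L\ge1$,
$$\frac1{24}\,\frac{\sqrt{\ell}}{p}\ \le\ \sup\{v(K):K\subset\mathbb R^p\text{ is an }L\text{-criterion}\}\ \le\ C\,\frac{\sqrt{\ell}}{p}.$$
The set $\mathcal B_\delta$ with $\delta=\frac16\sqrt{\ell/p}$ is an $L$-criterion of size at least $\sqrt\ell/(24p)$.

The regions defined by (a) and (b) have volumes $2^p/p!$ and $1/p!$, so both have size of order $1/p$. The best possible gain over (2) is thus of order $\sqrt\ell$ per coefficient.

Theorem 1 is proved in Appendix B. Its upper bound comes from the following more precise statement.

**Theorem 2.** Let $K\subset\mathbb R^p$ be nonempty and compact. Let $g_*$ be the supremum of the growth rates of all periodic paths of Type I in $K$. Then
$$g_*\ \ge\ \Big(\frac{p\,v(K)}{C\sqrt\ell}\Big)^{2/(p+1)}. \tag{5}$$
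If $K$ is convex, the same holds with Type II in place of Type I.

In particular, if $v(K)>C\sqrt\ell/p$, some periodic $L$-slow path in $K$ has an exponentially growing inverse. For Type I paths nothing is assumed about the shape or the location of $K$.

The proof is in Appendix A, and its plan is as follows. We freeze roughly the first $L$ coefficients, so that one block of $L$ steps of (4) is affine in the others. Assuming stability, we construct a stationary feedback rule that chooses these coefficients under a bounded forcing. Let $\zeta$ be the size of the mean set of blocks that can be reached in one move. A transport inequality bounds the support function of the unforced part of this set from below by a multiple of $\zeta$ times the Mahler measure. The reverse Santaló inequality turns this into a lower bound on $\zeta$ itself. The factor $\zeta$ cancels, leaving a bound on the volume of $K$.

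Constant paths show that every criterion lies in $\mathcal R_p$. Lemmas 1 and 2 in Appendix D give $1/(4\sqrt p)\le v(\mathcal R_p)\le9/\sqrt p$, since $\mathcal R_p\supset\mathcal B_\delta$ for $\delta<1$. Theorem 1 therefore yields the next statement.

**Corollary 1.** The supremal fraction of the volume of $\mathcal R_p$ covered by an $L$-criterion lies between $\big(\sqrt{\ell/p}/216\big)^p$ and $\big(4C\sqrt{\ell/p}\big)^p$. A fraction $e^{-O(p)}$ is attainable if and only if $L=\Omega(p)$.

### C. A checkable condition

Fix a partition of the lags $\{1,\dots,p\}$ into intervals $J$. Let $b_J$ be the restriction of $b$ to $J$, and define the norm
$$\nu(b)=\sum_J\Big\lceil\frac{|J|+L-1}{L}\Big\rceil^{1/2}\|b_J\|_{\mathbb T}.$$

**Proposition 1.** Suppose that
$$\sup_t\Big(\nu(a_t)+\sum_{s=t}^{t+L-2}\nu(a_{s+1}-a_s)\Big)<1. \tag{6}$$
Then the impulse responses of (4) decay exponentially, uniformly in their starting time, and $\Phi_t(\mathsf B)$ is invertible.

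The proof is in Appendix B. For $L=1$ and the partition into singletons, (6) is condition (a) with a margin. The partition with a single interval gives the criterion in Theorem 1.

**Example 1.** Let $p$ be a power of two, and let $\epsilon\in\{\pm1\}^p$ be the Rudin–Shapiro sequence, for which $\|\epsilon\|_{\mathbb T}\le\sqrt{2p}$ [15]. The path
$$a_t=\frac{\sqrt\ell}{9p}\cos(t/L)\,\epsilon$$
is $L$-slow in the set $\mathcal B_\delta$ of Theorem 1, so the operator is invertible. However, $\sum_j|a_{0,j}|=\sqrt\ell/9$. Condition (a) therefore fails by an arbitrarily large factor as $\ell$ grows. Condition (b) fails because some coefficients are negative.

## III. Extension to frozen filters and causal identifiability

### A. Frozen filters

The vector $a_t$ collects coefficients from different times, as (2) does. One may prefer conditions on the frozen polynomial $\Phi_t(z)=\sum_j\phi_{t,j}z^j$.

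**Proposition 2.** For operators with $\phi_{t,0}=1$, Theorems 1 and 2 and Proposition 1 remain true when the path is taken to be $b_t=(\phi_{t,1},\dots,\phi_{t,p})$, with $\alpha_t=b_t$ in (4).

*Proof.* View the operator as a lower unitriangular matrix indexed by $\mathbb Z$. Its formal triangular left inverse is also a right inverse. Hence $\theta_{t,i}=x^{(t-i)}_t$, where the impulse responses are those of (4) with $\alpha_t=b_t$. The proofs in the appendices concern only (4), and do not depend on the direction of time. Uniform exponential decay of the impulse responses gives invertibility. For a periodic path, both $g$ and $\sup_s\limsup_t|x^{(s)}_t|^{1/t}$ equal $\limsup_i\max_s|x^{(s)}_{s+i}|^{1/i}$. Thus (F1) and (F2) hold for periodic paths, which is all that Theorem 2 uses. ∎

### B. Identifiability without noise

Following [1], the direction $x\to y$ is *identifiable* if there is no backward model $X_t=\Psi_t(\mathsf B)Y_t+\widetilde N_t$. Here $\Psi_t(\mathsf B)$ must be one-sided with absolutely summable coefficients, and $\{\widetilde N_t\}$ must be stationary and independent of $\{Y_t\}$.

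Consider (1) with $N_t=0$ and i.i.d. standard Gaussian $X_t$. This is a time-varying form of the deterministic model in [16]. If the filter is time-invariant and close to the identity, a backward model exists. The next result, proved in Appendix C, shows how fast the filter must move to change that.

**Corollary 2.** Let $0<\delta\le1/6$. Consider the filters of order $p$ with $\phi_{t,0}=1$ and
$$|\Phi_t(z)-1|\le\delta,\qquad|\Phi_{t+1}(z)-\Phi_t(z)|\le2\delta/L\qquad(t\in\mathbb Z,\ |z|=1).$$

1. If $L\ge36\,\delta^2p$, every such filter is invertible, and the noiseless model above has a backward model.
2. If $L<\delta^2p/(12C)^2$, some periodic filter in this class is not invertible, and the direction $x\to y$ is identifiable in its noiseless model.

## Appendix A. Proof of Theorem 2

The lemmas used here are stated and proved in Appendix D. Both types of paths are preserved by time reversal, so we work directly with $\alpha_t$ in (4).

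**Step 1: Reduction to a slice.** The map $R_\lambda$ carries the paths of either type in $K$ onto those in $R_\lambda K$. It multiplies $g_*$ by $\lambda$ and $v(K)$ by $\lambda^{(p+1)/2}$. Also $g_*$ is finite because $K$ is bounded. Taking $\lambda=1/(g_*+\varepsilon)$ and letting $\varepsilon\downarrow0$, it suffices to prove that
$$g_*<1\quad\Longrightarrow\quad v(K)\le C\sqrt\ell/p .$$

Assume $g_*<1$. Constant paths belong to both types, so $K\subset\mathcal R_p$ by (F1). If $2L>p$, Lemma 2 gives $v(K)\le9/\sqrt p\le13\sqrt\ell/p$, as required.

Now let $2L\le p$, and set
$$m=\lfloor(p+1)/L\rfloor-1\ge1,\qquad n=mL,\qquad d=p-n.$$
Then $L-1\le d\le2L-2$ and $n\ge p/3$. For $u\in\mathbb R^d$, consider the slice $F=\{f\in\mathbb R^n:(u,f)\in K\}$, with coordinates indexed by $d+1,\dots,p$. We will show that
$$v(F)\le1900\sqrt L/n\quad\text{for every }u. \tag{7}$$
Given (7), Fubini's theorem and Lemma 2 yield
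$$\operatorname{vol}(K)\le\Big(\frac{9p}{d^{3/2}}\Big)^d\Big(\frac{5700\sqrt L}{p}\Big)^n\le\Big(\frac pd\Big)^{2d}\Big(\frac{5700\sqrt L}{p}\Big)^p .$$
The second inequality uses $9p/d^{3/2}\le13(p/d)^2\sqrt L/p$. Factors with exponent $d$ or $2d$ are read as $1$ when $d=0$. Since $(p/d)^{2d}\le e^{2p/e}\le2.1^p$, we get $v(K)\le C\sqrt L/p$.

It remains to prove (7). We may assume $v(F)>0$.

**Step 2: The block recursion.** Fix $f^0\in F$. For $0\le i<L$, put $\chi_i=1$ for Type I, and $\chi_i=\min(i+1,L-i)/L$ for Type II. Given a sequence $f_k\in F$, define
$$\alpha_{kL+i}=\big(u,\ f^0+\chi_i(f_k-f^0)\big).$$
This is a path of the required type in $K$. For Type II this uses the convexity of $K$, the bound $|\chi_{i+1}-\chi_i|\le1/L$, and $\chi_0=\chi_{L-1}=1/L$. In both cases
$$\prod_i\chi_i\ \ge\ \lceil L/2\rceil!\,\lfloor L/2\rfloor!/L^L\ \ge\ (2e)^{-L}.$$

Write $S_k=(x_{kL-p},\dots,x_{kL-1})$ for the state and $U_k=(x_{kL},\dots,x_{kL+L-1})$ for the next block. Since $d\ge L-1$, the $L\times n$ matrix
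$$T(S_k)=(x_{kL+i-j})_{0\le i<L,\ d<j\le p}$$
is a linear function of $S_k$ alone. The $L$ equations (4) of block $k$ form a unit lower triangular system in $U_k$, whose matrix depends only on $u$. Solving it gives
$$U_k=PS_k+G\,T(S_k)f_k,\qquad|\det G|=\prod_i\chi_i\ge(2e)^{-L}, \tag{8}$$
with fixed matrices $P$ and $G$.

Let $\tau$ be the linear map that appends a block to a state and drops the oldest $L$ entries. Then $S_{k+1}=\tau(S_k,U_k)=A(f_k)S_k$, where the matrix $A(f)$ is affine in $f$.

Each product $A(f_{k-1})\cdots A(f_0)$ is the transition matrix over one period of a periodic path of the required type. By (F1), its spectral radius is at most $g_*^{kL}$. For a bounded set of matrices, the joint spectral radius is the supremum, over all $k$ and all products of length $k$, of the $k$th root of the spectral radius [17]. It is also the infimum over all norms of the supremum of the induced matrix norms [18]. Hence there are a norm $\|\cdot\|_*$ and a number $q<1$ with $\|A(f)\|_*\le q$ on $F$. Because $A$ is affine, this bound extends to $\widetilde F=\operatorname{conv}F$.

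The function $c\mapsto\operatorname{vol}(\widetilde F\cap(2c-\widetilde F))$ vanishes outside $\widetilde F$ and has integral $2^{-n}\operatorname{vol}(\widetilde F)^2$. So $\widetilde F$ contains a set $c+F_0$, where $F_0$ is a symmetric convex body with
$$r\triangleq v(F_0)\ge v(F)/2 .$$

**Step 3: A stationary feedback rule.** For a state $s$, let
$$Z(s)=Ps+G\,T(s)(c+F_0)+[-1,1]^L .$$
This is the set of blocks reachable from $s$ under a bounded forcing. For $U\in Z(s)$ we have $\|\tau(s,U)\|_*\le q\|s\|_*+\beta$, with a constant $\beta$. The ball $\mathcal S=\{\|s\|_*\le\beta/(1-q)\}$ is therefore invariant.

Lemma 3 now provides a process $(S_k,U_k,\omega_k)_{k\ge0}$ with identically distributed states $S_k\in\mathcal S$. It satisfies the hypotheses of Lemma 4 with $\bar Z=\mathsf EZ(S_0)$. From here on, $(x_t)_{t\ge-p}$ denotes the concatenation of $S_0,U_0,U_1,\dots$. These entries are uniformly bounded.

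Put $\zeta=v(\bar Z)\in(0,\infty)$ and $Q=\mathsf E[T(S_0)F_0]$. The set $Q$ is symmetric, and $\bar Z$ contains a translate of $GQ$. By (8),
$$\zeta\ge v(Q)/(2e). \tag{9}$$

**Step 4: The support function of $Q$.** We claim that
$$h_Q(y)\ge\frac{nr\zeta}{2\pi e}\,M(y)\qquad\text{for all }y=(y_0,\dots,y_{L-1})\ne0. \tag{10}$$

Let $\psi_t=\sum_iy_ix_{t+i}$, so that the $j$th coordinate of $T(S_k)^\top y$ is $\psi_{kL-j}$. Fix an integer $R\ge1$, and set
$$k_0=\lceil p/L\rceil,\qquad t_0=k_0L-p\in[0,L),\qquad N=Rm+2.$$
Together, the $R$ vectors $T(S_{k_0+lm})^\top y$, $0\le l<R$, list each of $\psi_{t_0},\dots,\psi_{t_0+Rn-1}$ exactly once. They depend only on
$$\mathbf x=(x_0,\dots,x_{NL-1})=(U_0,\dots,U_{N-1}).$$
Write their concatenation as $\Gamma\mathbf x$, where $\Gamma$ is an $Rn\times NL$ matrix.

Up to order, the rows of $\Gamma$ are the coefficient vectors of $z^ty(z)$ for $t_0\le t<t_0+Rn$. Arrange them by increasing $t$. The distance from a row to the span of the earlier rows is the Euclidean norm of the coefficients of $y(z)\varphi(z)$, for some monic polynomial $\varphi$. This norm is at least $M(y\varphi)\ge M(y)$. Thus $\det(\Gamma\Gamma^\top)^{1/2}\ge M(y)^{Rn}$, which is Szegő's classical bound for a Toeplitz determinant.

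Let the $2L$ rows of $\Gamma'$ be an orthonormal basis of $\ker\Gamma$. Define the symmetric convex body
$$D=\Gamma^\top(F_0\times\dots\times F_0)+\Gamma'^\top[-\tfrac12,\tfrac12]^{2L}\subset\mathbb R^{NL},$$
with $R$ factors $F_0$. Then $\operatorname{vol}(D)\ge(rM(y))^{Rn}$, and
$$h_D(\mathbf x)=\sum_{l=0}^{R-1}h_{F_0}\big(T(S_{k_0+lm})^\top y\big)+\tfrac12\|\Gamma'\mathbf x\|_1 .$$
Each summand has mean $h_Q(y)$, because the states are identically distributed. The last term is at most $\sqrt{L/2}\,\|\mathbf x\|_2=O(\sqrt R)$. Lemma 4 gives
$$R\,h_Q(y)+O(\sqrt R)\ \ge\ \frac{NL}{2\pi e}\,\zeta\,\big(rM(y)\big)^{Rn/(NL)} .$$
Since $NL=Rn+2L$, dividing by $R$ and letting $R\to\infty$ proves (10).

**Step 5: Conclusion.** By (10) and Lemma 5,
$$v(Q)\ge\frac{nr\zeta}{2\pi e}\cdot\frac{\pi}{32\sqrt L}.$$
With (9), this gives $\zeta\ge nr\zeta/(128e^2\sqrt L)$. Cancelling $\zeta$, we obtain
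$$v(F)\le2r\le256e^2\sqrt L/n\le1900\sqrt L/n,$$
which is (7). ∎

## Appendix B. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* On bounded sequences use the norm $\|x\|=\sup_I\|x\|_{\ell_2(I)}$, where $I$ ranges over intervals of length $L$.

Fix $b\in\mathbb R^p$, such an interval $I$, and a group of lags $J$. The values $\sum_{j\in J}b_jx_{t-j}$, $t\in I$, involve $x$ only on an interval of length $|J|+L-1$. Applying Parseval's identity to the restriction of $x$ to that interval, and summing over $J$, gives
$$\Big\|\sum_jb_jx_{\cdot-j}\Big\|_{\ell_2(I)}\le\nu(b)\|x\|. \tag{11}$$

Let $(\mathcal Ax)_t=\sum_j\alpha_{t,j}x_{t-j}$. The vectors $\alpha_t$, $t\in I$, are $L$ consecutive terms $a_s,\dots,a_{s+L-1}$ of the path. Each is $a_s$ plus some of the $L-1$ increments between these terms. Apply (11) to $a_s$ and to each increment. It follows that $\|\mathcal A\|$ is at most the left side of (6).

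The operator norm of $R_\lambda$ with respect to $\nu$ tends to $1$ as $\lambda\to1$. So for some $\lambda>1$ the path $R_\lambda a_t$ also satisfies (6), and its operator $\mathcal A_\lambda$ has norm $q<1$. Let $e_s$ be the unit impulse at time $s$. The Neumann series $\sum_k(-\mathcal A_\lambda)^ke_s$ is the impulse response of the scaled path, and has norm at most $1/(1-q)$. By (F2),
$$|x_t^{(s)}|\le\lambda^{-(t-s)}/(1-q).\qquad∎$$

*Proof of Theorem 1.* If $K$ is an $L$-criterion, all Type I paths in $K$ have $g\le1$. Theorem 2 then gives the upper bound.

For the lower bound, use the partition with one interval, for which $\nu(b)\le\sqrt{3p/\ell}\,\|b\|_{\mathbb T}$. For $K=\mathcal B_\delta$ we have $\|b\|_K=\|b\|_{\mathbb T}/(2\delta)$. Along an $L$-slow path in $\mathcal B_\delta$, the left side of (6) is therefore at most $3\delta\sqrt{3p/\ell}$. This is less than $1$ whenever $\delta\le\frac16\sqrt{\ell/p}$. For $\delta=\frac16\sqrt{\ell/p}$, Lemma 1 gives $v(\mathcal B_\delta)\ge\sqrt\ell/(24p)$. ∎

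## Appendix C. Proof of Corollary 2

The filters in the corollary are those whose frozen path $b_t$ is of Type II in $\mathcal B_\delta$. We use Proposition 2 throughout.

In the first case $\delta\le\frac16\sqrt{\ell/p}$, so the filter is invertible by the proof of Theorem 1. Its inverse gives a backward model with $\widetilde N_t=0$.

In the second case, let $K=\mathcal B_\delta\cap\{b:b_p\ge\varepsilon\}$. By symmetry, this convex set has at least a third of the volume of $\mathcal B_\delta$ when $\varepsilon>0$ is small. Lemma 1 gives
$$v(K)\ge\frac{\delta}{12\sqrt p}>C\frac{\sqrt L}{p}.$$
Theorem 2 yields a periodic Type II path in $K$ with $g>1$. The corresponding filter lies in the stated class, is not invertible, and has $\phi_{t,p}\neq0$ for all $t$.

Suppose that a backward model exists, and fix $t$. Then
$$\widetilde N_t=\big(1-\Psi_t(\mathsf B)\Phi_t(\mathsf B)\big)X_t=\sum_{s\le t}\gamma_sX_s$$
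with absolutely summable $\gamma$. If $\gamma\ne0$, let $s$ be the largest index with $\gamma_s\ne0$. Then $\operatorname{Cov}(\widetilde N_t,Y_{s+p})=\phi_{s+p,p}\gamma_s\ne0$, contradicting independence. Hence $\Psi_t(\mathsf B)\Phi_t(\mathsf B)=1$ for all $t$, which contradicts non-invertibility. ∎

## Appendix D. Technical lemmas

The first lemma is a volume estimate of Kashin [19]. We include the standard Gaussian proof (see [20]) to obtain a constant.

**Lemma 1.** $v(\mathcal B_\delta)\ge\delta/(4\sqrt p)$.

*Proof.* By Bernstein's inequality, $\|b\|_{\mathbb T}$ is at most twice the maximum of $|b(z)|$ over the $(7p)$th roots of unity. Let $b$ be a standard Gaussian vector. The real and imaginary parts of $b(z)$ at these points are $14p$ centered, jointly Gaussian variables of variance at most $p$.

By Šidák's inequality [21], the probability that all of them lie in $[-3\sqrt p,3\sqrt p]$ is at least the product of the individual probabilities. It is therefore at least $0.997^{14p}$. On that event $\|b\|_{\mathbb T}\le6\sqrt{2p}$. The Gaussian density is at most $(2\pi)^{-p/2}$, so
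$$v(\mathcal B_{6\sqrt{2p}})\ge0.997^{14}\sqrt{2\pi}\ge2.4 .$$
The claim follows by scaling. ∎

For $d=p$, the volume in the next lemma is known exactly [14].

**Lemma 2.** For $1\le d\le p$, the projection of $\mathcal R_p$ onto the first $d$ coordinates has volume at most $(9p/d^{3/2})^d$.

*Proof.* Write $1+b(z)=\prod_{i=1}^p(1-\lambda_iz)$ with $|\lambda_i|<1$, and let $s_k=\sum_i\lambda_i^k$. If $\mu$ is the average of the Poisson measures of the $\lambda_i$, then $s_k/p=\int\cos(kw)\,d\mu(w)$.

In the variable $u=(1+\cos w)/2$, the function $\cos(kw)$ is a polynomial of degree $k$ with leading coefficient $2^{2k-1}$. The vectors of the first $d$ moments of probability measures on $[0,1]$ form a set of volume $\prod_{k\le d}\int_0^1(u(1-u))^{k-1}du$ [22]. So $(s_1,\dots,s_d)/p$ lies in a set of volume $\prod_{k\le d}I_k$, where $I_k=\int_{-1}^1(1-x^2)^{k-1}dx$. We have $I_1=2$ and
$$\frac{I_{k+1}}{I_k}=\frac{2k}{2k+1}\le\sqrt{\frac{k}{k+1}},$$
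so $I_k\le2/\sqrt k$.

By Newton's identities, $b_k$ equals $-s_k/k$ plus a polynomial in $s_1,\dots,s_{k-1}$. This change of variables has Jacobian $1/d!$ in absolute value. The projection thus has volume at most $(2p)^d/(d!)^{3/2}\le(2e^{3/2}p/d^{3/2})^d$, and $2e^{3/2}<9$. ∎

**Lemma 3.** Let $\mathcal S\subset\mathbb R^p$ be nonempty and compact. Let $s\mapsto Z(s)$ be a Hausdorff-continuous map from $\mathcal S$ to convex bodies in $\mathbb R^L$, each containing a translate of $[-1,1]^L$. Let $\tau$ be continuous, with $\tau(s,U)\in\mathcal S$ whenever $s\in\mathcal S$ and $U\in Z(s)$. Then there is a process $(S_k,U_k,\omega_k)_{k\ge0}$ such that:

1. the $S_k$ are identically distributed in $\mathcal S$, $U_k\in Z(S_k)$, and $S_{k+1}=\tau(S_k,U_k)$;
2. $\omega_k$ is uniform on $\mathsf EZ(S_0)$ and independent of $(S_0,U_0,\dots,U_{k-1})$;
3. $\mathsf E[U_k\mid\omega_k]=\omega_k$.

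*Proof.* For a law $\mu$ on $\mathcal S$, let $Z_\mu$ be the mean of $Z(S)$ under $S\sim\mu$. It contains a translate of the cube. Let $\Lambda(\mu)$ be the set of laws of triples $(S,\omega,U)$ with
$$(S,\omega)\sim\mu\otimes\mathrm{Unif}(Z_\mu),\qquad U\in Z(S)\ \text{a.s.},\qquad\mathsf E[U\mid\omega]=\omega .$$
This set is convex, and all these laws are supported in one compact set.

The graph of $\Lambda$ is closed under weak convergence. Indeed, if $\mu_i\to\mu$, the support functions converge, so $Z_{\mu_i}\to Z_\mu$ and the uniform laws converge. The constraint $U\in Z(S)$ defines a closed set. The last constraint says that $\mathsf E[(U-\omega)\varphi(\omega)]=0$ for all continuous $\varphi$, and this passes to the limit.

Next, $\Lambda(\mu)$ is nonempty. If $\mu$ has finitely many atoms $s_i$ with masses $m_i$, then $Z_\mu=\sum_im_iZ(s_i)$. Write each $\omega\in Z_\mu$ as $\sum_im_iu_i(\omega)$ with $u_i(\omega)\in Z(s_i)$. Choosing the decomposition of least Euclidean norm makes this measurable. Set $U=u_i(\omega)$ when $S=s_i$. A general $\mu$ is a weak limit of such laws, so compactness and the closed graph give $\Lambda(\mu)\neq\varnothing$.

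Now send $\mu$ to the set of laws of $\tau(S,U)$ under the members of $\Lambda(\mu)$. This correspondence has a closed graph and nonempty convex values. It maps the compact convex set of laws on $\mathcal S$ into itself. By the Kakutani–Fan–Glicksberg theorem [23], such a correspondence has a fixed point $\mu$.

Fix a law in $\Lambda(\mu)$ under which $\tau(S,U)\sim\mu$. Draw $S_0\sim\mu$. At each step, draw $\omega_k\sim\mathrm{Unif}(Z_\mu)$ independently of the past, draw $U_k$ from the conditional law of $U$ given $(S,\omega)=(S_k,\omega_k)$, and set $S_{k+1}=\tau(S_k,U_k)$. By induction, each triple $(S_k,\omega_k,U_k)$ has the fixed law. ∎

The next lemma is the central estimate. It uses two published inequalities.

The first is Fathi's symmetrized transport inequality [24, Theorem 1.1]. Let $\xi$ and $\omega$ be bounded random vectors in $\mathbb R^L$ with finite entropies, and suppose $\mathsf E\xi=0$. Then some coupling satisfies
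$$\mathsf E\langle\xi,\omega\rangle\ge\mathcal H(\xi)+\mathcal H(\omega)-L\log2\pi .$$
Applying this to $\lambda\xi$ with $\lambda=2\pi e\cdot e^{-(\mathcal H(\xi)+\mathcal H(\omega))/L}$ gives a coupling with
$$\mathsf E\langle\xi,\omega\rangle\ge\frac{L}{2\pi e}\,e^{\mathcal H(\xi)/L}\,e^{\mathcal H(\omega)/L}. \tag{12}$$

The second is the Brunn–Minkowski inequality for random convex sets, $v(\mathsf EZ)\ge\mathsf Ev(Z)$ [25]. Averaging sections with its help is in the spirit of Meyer and Pajor's proof of the Santaló inequality [26].

**Lemma 4.** Let $\bar Z\subset\mathbb R^L$ be a convex body, and let $U_0,\dots,U_{N-1}$ be bounded random vectors in $\mathbb R^L$. Suppose that for each $k$ there is a vector $\omega_k$, uniform on $\bar Z$ and independent of $(U_0,\dots,U_{k-1})$, with $\mathsf E[U_k\mid\omega_k]=\omega_k$. Then every symmetric convex body $D\subset\mathbb R^{NL}$ satisfies
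$$\mathsf E\,h_D(U_0,\dots,U_{N-1})\ge\frac{NL}{2\pi e}\,v(D)\,v(\bar Z).$$

*Proof.* We use induction on $N$. Let $\xi$ have the law of the last block of a uniform point of $D$. It is symmetric, bounded and has finite entropy. Couple it with $\omega_{N-1}$ as in (12), generating it from $\omega_{N-1}$ and independent auxiliary randomness. Then $\xi$ is independent of $U'=(U_0,\dots,U_{N-2})$, and
$$\mathsf E\langle\xi,U_{N-1}\rangle=\mathsf E\langle\xi,\omega_{N-1}\rangle\ge\frac L{2\pi e}\,e^{\mathcal H(\xi)/L}\,v(\bar Z). \tag{13}$$
If $N=1$, then $\xi$ is uniform on $D$ and $h_D(U_0)\ge\langle\xi,U_0\rangle$, so (13) proves the claim.

For $N>1$, let $D_s=\{u:(u,s)\in D\}$ and $D'=\mathsf ED_\xi$. The set $D'$ is symmetric, because $D_{-s}=-D_s$. The density of $\xi$ at $s$ is $\operatorname{vol}(D_s)/\operatorname{vol}(D)$. The Brunn–Minkowski and Jensen inequalities therefore give
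$$\log\operatorname{vol}(D')\ge\mathsf E\log\operatorname{vol}(D_\xi)=\log\operatorname{vol}(D)-\mathcal H(\xi). \tag{14}$$

Pointwise,
$$h_D(U',U_{N-1})\ge h_{D_\xi}(U')+\langle\xi,U_{N-1}\rangle .$$
By independence, $\mathsf Eh_{D_\xi}(U')=\mathsf Eh_{D'}(U')$. The induction hypothesis and (13) now yield
$$\mathsf Eh_D(U',U_{N-1})\ge\frac{L\,v(\bar Z)}{2\pi e}\Big((N-1)\,v(D')+e^{\mathcal H(\xi)/L}\Big).$$
By the arithmetic–geometric mean inequality and (14), the last factor is at least
$$N\big(\operatorname{vol}(D')\,e^{\mathcal H(\xi)}\big)^{1/(NL)}\ge N\,v(D).\qquad∎$$

Chern and Vaaler [27] computed the volume of $\{y:M(y)\le1\}$. We need only a bound for its symmetric convex subsets, which has a short proof.

**Lemma 5.** If $Q\subset\mathbb R^L$ is compact, convex and symmetric, and $h_Q(y)\ge M(y)$ for all $y\neq0$, then $v(Q)\ge\pi/(32\sqrt L)$.

*Proof.* Since $M(y)>0$ for $y\ne0$, both $Q$ and $Q^\circ$ are convex bodies. Let $\xi$ be uniform on $Q^\circ$, with covariance matrix $\Sigma$. Then $M(\xi)\le1$. Put $f(w)=\mathsf E|\xi(e^{\mathrm iw})|^2$.

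One of the real and imaginary parts of $\xi(e^{\mathrm iw})$ has variance $\sigma^2\ge f(w)/2$. It has a log-concave density, and a log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$ [28, Lemma 5.5]. The modulus of this part thus stochastically dominates a uniform variable on $[0,\sigma/2]$. Hence
$$\mathsf E\log|\xi(e^{\mathrm iw})|\ge\log\frac{\sigma}{2e}\ge\frac12\log\frac{f(w)}{8e^2}.$$
Averaging over $w$ and using $M(\xi)\le1$, we obtain $\frac1{2\pi}\int\log f\le\log(8e^2)$.

Let $c_0,\dots,c_{L-1}$ be the columns of the lower triangular Cholesky factor of $\Sigma$. Their first nonzero entries are the diagonal entries of that factor, so $\prod_kM(c_k)^2\ge\det\Sigma$. Also
$$f(w)=\sum_k|c_k(e^{\mathrm iw})|^2\ge L\prod_k|c_k(e^{\mathrm iw})|^{2/L}.$$
Taking logarithms and averaging gives $L(\det\Sigma)^{1/L}\le8e^2$. The Gaussian law maximizes entropy for a given covariance, so
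$$v(Q^\circ)^2\le2\pi e\,(\det\Sigma)^{1/L}\le16\pi e^3/L\le32^2/L .$$

Finally, Kuperberg's form of the Bourgain–Milman inequality [29, Corollary 1.6] gives $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge\pi^L/L!$ for every symmetric convex body in $\mathbb R^L$. Thus $v(Q)\,v(Q^\circ)\ge\pi/L$, and the claim follows. ∎
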